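# Reliable Scale-Free Bandits on Arbitrary Action Sets via Black-Box Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what an almost-sure regret guarantee is worth in a stochastic bandit problem with an arbitrary set of actions. For finitely many arms, Gupta, Sethi and Agrawal recently combined such a guarantee with expected-regret and tail bounds, without knowing the reward scale. We determine when this is possible in general, and at what price. Suppose some policy has pseudo-regret $O(r(T))$ almost surely, or merely in probability. First, for polynomial rates $r(T)\ge\sqrt T$ and rewards with an unknown bound on their second moments, a black-box wrapper attains expected regret $O(r(T))$, with no logarithmic loss. The threshold $\sqrt T$ is sharp, even when the given regret is almost surely finite. Second, if the gap of an action is comparable to a power of its distance from the optimum, the threshold disappears. The critical expected rate is then $\int_1^T r(t)\,dt/t$. Third, for $r(T)=T^\alpha$ in either setting, the tail bound $\mathbb P[R(T)>uT^\alpha]=O(e^{-h(u)})$ can always be added if and only if $\int_1^\infty h(u)u^{-1/(1-\alpha)}du<\infty$. Finally, converting expected regret $T^\alpha$ into almost-sure regret costs exactly a factor $(\log\log T)^{1-\alpha}$ in the worst case.

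## 1 Introduction

In a stochastic bandit problem, a learner repeatedly selects an action $A_t$ and receives a random reward with mean $m(A_t)$. The actions may be finitely many arms, the points of a convex body, or the policies of an episodic control problem. With $m^*=\sup_a m(a)$ and $\Delta(a)=m^*-m(a)$, the pseudo-regret is
$$R(T)=\sum_{t\le T}\Delta(A_t).$$
It is a random variable, and one may ask about its almost-sure growth, its mean or its tails.

The answers can be far apart. With finitely many arms, the $g$-Forcing policy of Cowan and Katehakis (2020) has almost-sure regret that grows as slowly as one likes. Expected regret, in contrast, is at least logarithmic (Lai and Robbins, 1985), and super-logarithmic when the reward scale is unknown (Hadiji and Stoltz, 2023).

Gupta, Sethi and Agrawal (2026) stress that a pathwise limit says little about a finite run. Their policy EL-F is *scale-free*, meaning that it uses no scale or tail parameter. For schedules $g(T)=\omega(\log T)$ and sub-exponential rewards, it has regret $O(g(T))$ almost surely and in expectation, with super-polynomial tails.

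Their construction samples every arm on a schedule, so it is tied to finite action sets. The concern behind it applies to every bandit problem, and leads to the following question.

> If a bandit problem can be learned at a given rate almost surely, how well can it be learned reliably, in expectation and with light tails?

We answer it with two wrappers and matching lower bounds. Both wrappers run independent copies of a given policy, many briefly and a few for a long time. `Score` compares the copies through their rewards. `Vote` compares them through their actions. Neither knows the reward scale, the constant in the given guarantee, or the time at which that guarantee takes effect.

**Contributions.** Let $\bar r(T)=1+\int_1^T r(t)\,dt/t$.

- *Arbitrary problems.* For polynomial rates $r(T)\ge\sqrt T$, `Score` turns regret $O(r)$ with any fixed positive probability into expected regret $O(r)$ (Theorem 5.1). Below $\sqrt T$ no such conversion exists (Proposition 3.1).
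- *Well-posed problems.* When gaps are comparable to a power of the distance from the optimum, `Vote` attains every expected rate $\omega(\bar r)$ (Theorem 5.3). No rate $o(\bar r)$ can be guaranteed (Proposition 5.4). Arbitrarily slow $r$ gives the $\omega(\log T)$ of the finite-armed theory. Almost-sure regret $\log T$ has critical expected rate $\log^2T$.
- *Regret tails.* An integral test describes exactly which tails can always accompany expected regret $O(T^\alpha)$ (Theorem 6.1 and Proposition 6.2).
- *The reverse conversion.* Passing from expected to almost-sure regret costs $(\log\log T)^{1-\alpha}$, and this is sharp (Theorem 5.6).

| Policy | Problems | Expected regret | Regret tail |
|---|---|---|---|
| $g$-Forcing (Cowan and Katehakis, 2020) | finitely many arms | not analyzed there | not analyzed there |
| EL-F (Gupta et al., 2026) | finitely many sub-exponential arms | any $\omega(\log T)$ | super-polynomial |
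| UCB-C (Arora et al., 2021) | black box, known scale and horizon | base regret times $\log T$, plus an additive term | — |
| **`Score`** | black box, unknown second moments | $r(T)+\sqrt T$; sharp | sharp integral test |
| **`Vote`** | black box, well-posed | any $\omega(\bar r(T))$; sharp | super-polynomial; sharp integral test for $r=T^\alpha$ |

*Table 1: Comparison with earlier work. Sharpness refers to the worst problem with the given almost-sure rate.*

**Organization.** Section 2 sets up the model. Section 3 presents the obstruction that shapes the two algorithms of Section 4. Section 5 treats almost-sure and expected regret, and Section 6 treats tails. Appendix A discusses related work, and Appendix B contains the full proofs.

## 2 Preliminaries

**Bandit conventions.** The actions form a standard Borel space. An *instance* measurably assigns to each action the joint law of an integrable reward $Y$ and an optional side observation, with $m^*<\infty$. Each round returns a fresh draw from the law of the chosen action. Taking policies as actions covers i.i.d. contextual bandits and episodic reinforcement learning (Foster et al., 2021). All learning policies are anytime and may randomize.

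**Ambient classes.** An instance is *square-integrable* if $v=\sup_a\mathbb E_a[Y^2]<\infty$. Its gaps are then at most $2\sqrt v$.

A class of instances is *well-posed* if there are a measurable metric $d$ on the actions and an exponent $\kappa\ge1$ with the following property. Every instance has an action $a^*$ and a constant $L$ such that
$$L^{-1}d(a,a^*)^\kappa\le\Delta(a)\le L\,d(a,a^*)^\kappa\quad\text{for all }a.\tag{1}$$
Finitely many arms with a unique best arm satisfy (1) with the discrete metric. Smooth, strongly concave mean functions with an interior maximum satisfy it with $\kappa=2$. The learner knows $d$ and $\kappa$, but not $v$, $L$ or $a^*$.

**Rates.** A *rate* is a continuous, strictly increasing, unbounded function $r$ on $[1,\infty)$ such that $r(1)=1$ and $r(t)/t^\gamma$ is non-increasing for some $\gamma<1$. It has *index* $\alpha>0$ if $r(t)/t^\alpha$ is non-decreasing. A *polynomial* rate is one that has an index. For $0<\alpha<1$ and $b\ge0$, the function $t^\alpha\log^b(et)$ is within constant factors of a rate of index $\alpha$.

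Since $r(2t)\le2r(t)$, we have $\sum_{k\le K}r(2^k)=O(\bar r(2^K))$ and $r=O(\bar r)$. For polynomial rates, $\bar r$ and $r$ have the same order.

**Kinds of guarantee.** Let $\rho$ be a positive function. On a given instance, a policy has regret $\rho$

- *almost surely* if $\sup_TR(T)/\rho(T)<\infty$ a.s.;
- *in expectation* if $\sup_T\mathbb E[R(T)]/\rho(T)<\infty$;
- *in probability* if the variables $R(T)/\rho(T)$ are tight;
- *weakly* if there are $C_0<\infty$ and $p>0$ with $\mathbb P[R(T)\le C_0\rho(T)]\ge p$ for all $T$.

Each of the first two implies the third, which implies the fourth. A guarantee holds *on a class* if it holds on each instance, with instance-dependent constants.

**Copies.** Fix a base policy $\pi$. Let $a_{i,1},a_{i,2},\dots$ be the actions in the $i$-th independent run of $\pi$, and let $R^{(i)}(n)=\sum_{s\le n}\Delta(a_{i,s})$. To *advance* copy $i$ is to play its next action and pass it the feedback. The environment has no memory, so in the analysis we generate all runs in advance. They are i.i.d.

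**Notation.** The positive constants $C,c$ may change from line to line. They may depend on the instance and on the inputs of the algorithm, but not on the time, epoch, level or deviation size.

## 3 A false start: trusting the almost-sure rate

Independent repetition usually makes failures rare. One might therefore hope that almost-sure regret $r$ always yields expected regret $r$, up to logarithms. This is false.

**Proposition 3.1.** *Let $\mathcal B$ consist of the bandits on $[0,1)$ with rewards $N(m(a),1)$, where $m$ is measurable, takes values in $[-1,0]$, and vanishes on a set of measure at least $1/2$.*

1. *Some policy has $\sup_TR(T)<\infty$ a.s. on every instance in $\mathcal B$.*
2. *If $\liminf_T\rho(T)/\sqrt T=0$, then no policy has regret $\rho$ in expectation on $\mathcal B$.*

*Proof sketch.* Test random arms one after another until one is never rejected. This proves (1). For (2), lower the mean by about $T^{-1/2}$ on a small set that the policy likes to play, and repeat along sparse horizons. See Appendix B.1. ∎

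Good runs settle on unrelated arms here, so a bad run cannot be recognized by its actions. Its rewards expose it only after a loss of order $\sqrt T$. We therefore use rewards above $\sqrt T$, and use actions when (1) makes good runs agree.

## 4 Algorithms

Both wrappers take a base policy $\pi$, a rate $r$ and a *schedule*. A schedule consists of three sequences of positive integers:

- slacks $g_j\to\infty$, with $g_0=1$ and $g_j\le g_{j+1}\le g_j+1$;
- counts $M_0<M_1<\cdots$;
- non-decreasing replication factors $w_k$, which equal $1$ except in Theorem 5.6.

The schedule is *$\alpha$-summable* if $M_j/j\to\infty$ and $\sum_jg_jM_j2^{-\alpha j}<\infty$. For example, $g_j=j+1$ and $M_j=(j+1)^2$ is $\alpha$-summable for every $\alpha>0$.

Time is divided into epochs $k=0,1,\dots$. Epoch $k$ has levels $j=0,\dots,k$, with
$$n_j=2^{k-j},\qquad b_j=r(n_j),\qquad \varepsilon_j=b_j/n_j.$$
We suppress their dependence on $k$. Note that $\varepsilon_j$ increases with $j$. Copies keep their state from one epoch to the next.

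> **Algorithm 1: `Score`.** In epoch $k$:
>
> 1. Give each copy $i\le w_kM_k$ the level $j=\min\{j':i\le w_kM_{j'}\}$. Its *stream* cycles through $a_{i,1},\dots,a_{i,n_j}$, starting from the first. Set its step count $N_i$ and total score $S_i$ to zero.
> 2. Repeat $w_k2^k$ times:
>    - Select a stream maximizing $U_i=(S_i+g_jb_j)/N_i-g_j\varepsilon_j$, where $j$ is its level and $U_i=\infty$ if $N_i=0$.
>    - Take the next action $a_{i,s}$ of that stream. If copy $i$ has made fewer than $s$ moves, advance it.
>    - Play $a_{i,s}$ in a separate round. Clip the reward to $[-1/\varepsilon_j,1/\varepsilon_j]$, add it to $S_i$, and increase $N_i$ by one.

> **Algorithm 2: `Vote`.** Fix any action $a_0$. In epoch $k$, set $z_{k+1}=a_0$.
>
> 1. For $j=k,k-1,\dots,0$:
>    - Advance each copy $i\le w_kM_j$ until it has made $n_j$ moves. Stop before any move that would make $\sum_sd(a_{i,s},z_{j+1})^\kappa$, summed over all its moves, exceed $g_jb_j$.
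>    - Put $f_i(z)=\big(n_j^{-1}\sum_{s\le n_j}d(a_{i,s},z)^\kappa\big)^{1/\kappa}$. Call copy $i$ *complete* if it has made at least $n_j$ moves and $f_i(z_{j+1})^\kappa\le g_j\varepsilon_j$.
>    - Let $F(z)$ be the least $x$ such that more than half of these $w_kM_j$ copies are complete and satisfy $f_i(z)\le x$. Set $F=\infty$ if there is no such $x$.
>    - Let $z_j$ minimize $F$ over $z_{j+1}$ and the first $n_j$ actions of the complete copies. Break ties in favor of $z_{j+1}$.
> 2. Play $z_0$ for $w_k2^k$ rounds.

The slacks make the wrappers scale-free. Levels whose slack is too small for the instance are useless, but their number does not grow with time. Losing them costs only a constant factor.

## 5 Almost-Sure and Expected Regret

We begin with problems that have no structure.

**Theorem 5.1.** *Let $r$ be a rate of index $\alpha$ with $r(t)\ge\sqrt t$, and use an $\alpha$-summable schedule. Consider a square-integrable instance on which $\pi$ has regret $r$ weakly. Then `Score` satisfies*
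$$\mathbb E[R(T)]\le C\,r(T)\quad\text{for all }T.$$
*The constant depends on $\pi$ and the instance only through $(v,C_0,p)$. If $\pi$ has regret $r$ almost surely and $r(t)^2=\Omega(t\log\log t)$, then `Score` also has regret $r$ almost surely.*

*Proof sketch.* One good stream at level $J$ keeps the largest index above $m^*-2g_J\varepsilon_J$. This limits the loss of every stream, including those that fail. The allowances $g_jb_j$ sum to $O(r(2^k))$, and $J$ has a light tail. See Appendices B.2 and B.4. ∎

**Corollary 5.2.** *Let $r$ be as in Theorem 5.1.*

1. *Suppose that $v\le A^2$ and $\mathbb P[R(T)\le Ar(T)]\ge p$ for all $T$ and all instances in a class, with $A$ known. Then some policy has $\mathbb E[R(T)]\le CAr(T)$ throughout the class, where $C$ depends only on $r$ and $p$.*
2. *Suppose that for each $n\ge1$ a policy $\pi_n$ has regret $r$ weakly on a square-integrable class $\mathcal M_n$. Then one policy has regret $r$ in expectation on $\bigcup_n\mathcal M_n$.*

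*Proof.* For (1), divide the scored rewards by $A$. For (2), let $\pi$ follow $\pi_n$ with probability $2^{-n}$. ∎

Part (1) preserves any dependence on dimension contained in $A$. Part (2) removes the need to know a reward scale, a Lipschitz constant or a norm bound, at no cost in the rate.

On well-posed classes we need neither the threshold $\sqrt T$ nor second moments.

**Theorem 5.3.** *Consider an instance of a well-posed class on which $\pi$ has regret $r$ in probability, where $r$ is a rate.*

1. *If $r$ has index $\alpha$ and the schedule is $\alpha$-summable, then `Vote` has regret $r$ in expectation.*
2. *For every $\rho=\omega(\bar r)$ there is a schedule, depending only on $r$ and $\rho$, under which `Vote` satisfies $\sup_T\mathbb E[(R(T)/\rho(T))^q]<\infty$ for all $q\ge1$.*

*If $\pi$ has regret $r$ almost surely, then `Vote` has regret $r$ almost surely in (1), and regret $\rho$ almost surely in (2).*

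*Proof sketch.* While majorities are good, $z_j$ approaches $a^*$ geometrically. After a failure, the remaining reference points cannot drift far. With one new copy per level, the copies cost about $\sum_jr(T/2^j)$, which is $O(\bar r(T))$. See Appendices B.3 and B.4. ∎

For finitely many integrable arms with a unique best arm, take $\pi$ to be $g$-Forcing with an arbitrarily slow schedule. Since $\bar r(T)\le1+r(T)\log T$, part (2) gives every expected rate $\omega(\log T)$. The next result shows that the integral is necessary for every $r$, even for policies designed for the class.

**Proposition 5.4 (Lower bound).** *For every rate $r$ there is a well-posed, square-integrable class $\mathcal H_r$, without side observations, such that:*

1. *some policy has regret $r$ almost surely on $\mathcal H_r$;*
2. *if $\rho=o(\bar r)$, then no policy has regret $\rho$ in expectation on $\mathcal H_r$.*

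*Proof sketch.* At each scale there may be a prize that only costly probing reveals. An almost-sure guarantee tolerates finitely many missed prizes. An expected guarantee requires each miss to become less likely as time passes. See Appendix B.5. ∎

**Corollary 5.5 (Exact price).** *Let $r$ be a rate such that $\max\{r(t),\sqrt t\}$ is polynomial. Every square-integrable class that admits regret $r$ almost surely admits regret $r(T)+\sqrt T$ in expectation. For each $\rho=o(r(T)+\sqrt T)$, some such class does not admit regret $\rho$ in expectation.*

*Proof.* Apply Theorem 5.1 to $\max\{r(t),\sqrt t\}$. For the second claim, use $\mathcal B$ if $\liminf\rho(T)/\sqrt T=0$. Otherwise $\sqrt T=O(\rho)$, so $\rho=o(r)$, and we use $\mathcal H_r$. ∎

The opposite conversion also has an exact price.

**Theorem 5.6.**

1. *Under the hypotheses of Theorem 5.1 or Theorem 5.3(1), with no almost-sure assumption on $\pi$, take $w_k=\lceil\log(k+2)\rceil$. Then $R(T)=O\big(r(T)(\log\log T)^{1-\alpha}\big)$ a.s.*
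2. *For each $\alpha\in(0,1)$, some well-posed, square-integrable class admits regret $T^\alpha$ in expectation, while every policy has an instance in it with*
$$\limsup_{T\to\infty}\frac{R(T)}{T^\alpha(\log\log T)^{1-\alpha}}>0\quad\text{a.s.}$$

*Proof sketch.* Replication makes the failure probabilities summable over epochs. For the converse, infinitely many prizes take unusually long to find. See Appendices B.4 and B.6. ∎

## 6 Characterizing the Regret Tails

Let $h:[1,\infty)\to[0,\infty)$ be non-decreasing, put $\beta=\alpha/(1-\alpha)$, and consider the condition
$$\int_1^\infty\frac{h(u)}{u^{1+\beta}}\,du<\infty.\tag{2}$$

**Theorem 6.1 (Tail bound).** *If (2) holds, there is an $\alpha$-summable schedule with the following property. Under the hypotheses of Theorem 5.1 for `Score`, or of Theorem 5.3(1) for `Vote`,*
$$\mathbb P[R(T)>u\,r(T)]\le Ce^{-h(u)}\quad\text{for all }T,u\ge1.\tag{3}$$
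*For `Score`, the constant again depends on $\pi$ and the instance only through $(v,C_0,p)$.*

*Proof sketch.* Apart from a small noise term, regret of order $2^{(1-\alpha)j}r(T)$ requires about $M_j$ independent failures. Condition (2) lets $M_j$ exceed $h(2^{(1-\alpha)j})$ while the schedule stays summable. See Appendix B.4. ∎

A single policy therefore carries the almost-sure, expected and tail guarantees together.

**Proposition 6.2 (Lower bound).** *Let $r(t)=t^\alpha$. Suppose a policy has regret $r$ in expectation and satisfies (3) on every instance of $\mathcal H_r$, with instance-dependent constants. Then (2) holds.*

*Proof sketch.* Protection against each dyadic deviation size requires its own probes, and all of them are paid for on one instance. See Appendix B.5. ∎

At $\alpha=1/2$, two-point arguments for finitely many arms limit worst-case tails to $e^{-O(u)}$ (Lattimore and Szepesvári, 2020, Chapter 17). Our results show that $\exp(-u/\log^{1+\epsilon}u)$ is attainable for large $u$ in every square-integrable problem with $\sqrt T$ regret. In some such problems, $\exp(-u/\log u)$ is not.

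## 7 Conclusion & Discussion

At polynomial rates above $\sqrt T$, reliability and ignorance of the reward scale cost nothing in the rate. Below $\sqrt T$, an almost-sure guarantee alone gives no better expected rate. On well-posed classes the critical rate is $\bar r$, which explains the near-logarithmic regret of forced exploration.

The results have limits. The wrappers need the shape of $r$, and we have neither optimized their constants nor tested them numerically. The lower bounds use constructed classes, so particular models may do better. We leave open the endpoint $O(\bar r)$ for non-polynomial rates, and whether almost-sure rates between $\sqrt T$ and $\sqrt{T\log\log T}$ can be preserved without well-posedness.

## Appendix A. Related Work

**Scale-free policies.** Hadiji and Stoltz (2023) and Genalti and Metelli (2026) quantify the worst-case cost of an unknown scale for finitely many arms. Corollary 5.2(2) is consistent with their lower bounds, because its constant may grow faster than linearly in the scale.

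**Combining bandit algorithms.** The general problem is due to Agarwal et al. (2017). The closest boosting result is that of Arora et al. (2021), who run $2\log T$ copies of each base policy and take a median. This multiplies the base regret by $\log T$.

The index of `Score` adds a putative regret bound and subtracts a penalty. This idea comes from Cutkosky et al. (2020) and the unbalanced indices of Lattimore (2015). Clipping follows the truncation of Bubeck et al. (2013), and mixing runs of geometric lengths recalls Luby et al. (1993). We avoid logarithmic losses by asking each stream to succeed with only constant probability.

**Confidence boosting.** The majority step of `Vote` is the metric median of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016) and Davis et al. (2021). In those works a failed run wastes only samples. Here it also incurs regret, so it must be restrained while it is running.

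**Regret tails.** Audibert et al. (2009), Simchi-Levi et al. (2023), Fan and Glynn (2025) and Panda and Agrawal (2026) study tails in specific models, mainly with finitely many arms.

**Lower bounds.** Proposition 3.1 uses a test of power one (Robbins, 1970) in a model related to that of de Heide et al. (2021). Building one hard instance from many scales follows Antos and Lugosi (1998). The prizes in $\mathcal H_r$ are a multi-scale version of the rare reward in Gupta et al. (2026, Section 3).

## Appendix B. Deferred Proofs

### B.1 Proof of Proposition 3.1

*Part (1).* Draw an arm uniformly. Play it until, for some $n$, the sum of its first $n$ rewards falls below $-An^{2/3}$, and then draw again. A centered Gaussian random walk is $o(n^{2/3})$ a.s. Hence, for large $A$, an optimal arm is kept forever with probability at least $1/2$. A suboptimal arm is a.s. dropped, by the strong law. So after finitely many rounds the policy plays an optimal arm forever.

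*Part (2).* Fix a policy. For $k\ge1$ let $\lambda_k=2^{-k-1}$. Choose increasing $T_k$ with $\lambda_k^3\sqrt{T_k}\ge k\rho(T_k)$, and put $\delta_k=\lambda_k/(2\sqrt{T_k})$.

Start from $m_0=0$, and suppose $m_{k-1}$ is defined. Among the $1/\lambda_k$ dyadic intervals of length $\lambda_k$, one always receives at least $\lambda_kT_k$ of the first $T_k$ actions. So some fixed interval $I_k$ does so with probability at least $\lambda_k$ under $m_{k-1}$. Set $m_k=m_{k-1}-\delta_k\mathbf 1_{I_k}$.

The limit $m$ belongs to $\mathcal B$, and $\|m-m_{k-1}\|_\infty\le2\delta_k$. The KL divergence between the corresponding histories of length $T_k$ is at most $\lambda_k^2/2$. By Pinsker's inequality, their total variation distance is at most $\lambda_k/2$. Hence, under $m$,
$$\mathbb E[R(T_k)]\ge\delta_k\cdot\lambda_kT_k\cdot\lambda_k/2\ge k\rho(T_k)/4.\qquad∎$$

### B.2 A pathwise bound for `Score`

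Let $D_K$ be the regret at the end of epoch $K$, and put $u_j=g_j2^{(1-\alpha)j}$. If $r$ has index $\alpha$ and the schedule is $\alpha$-summable, then in epoch $k$
$$2^kg_j\varepsilon_j\le u_jr(2^k),\qquad\sum_{j\le k}M_jg_jb_j\le Cr(2^k).\tag{4}$$

**Lemma B.1.** *Under the hypotheses of Theorem 5.1, with any replication factors, there are random variables $J_k\in\{0,\dots,k\}$ and $W_K\ge0$, and a constant $j_1$, such that*
$$D_K\le C\Big(W_K+\sum_{k\le K}w_ku_{J_k}r(2^k)\Big),\tag{5}$$
$$\mathbb P[J_k>j]\le e^{-cw_kM_j}\quad(j\ge j_1),\tag{6}$$
$$\mathbb P[W_K>Cw_Kr(2^K)+x]\le\exp\big(-x\,r(2^K)/2^{K+1}\big)\quad(x\ge0).\tag{7}$$
*If $w_k\equiv1$ and the almost-sure hypotheses of Theorem 5.1 hold, we may also arrange that $\sup_kJ_k<\infty$ a.s.*

*Proof.* Generate in advance the scored rewards of every stream in every epoch. Given the runs of the copies, these rewards are independent.

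*Concentration.* Fix an epoch $k$ and a stream $i$ of level $j$. Let $S_i(n)$ and $\Gamma_i(n)$ be the total score and total gap of its first $n$ steps. A score equals $\psi(\varepsilon_jY)/\varepsilon_j$, where $\psi(y)=\max\{-1,\min\{y,1\}\}$. Since $\psi$ is odd and $e^{\psi(y)}\le1+y+y^2$,
$$\mathbb E_a\big[e^{\pm\psi(\varepsilon_jY)}\big]\le\exp\big(\pm\varepsilon_jm(a)+\varepsilon_j^2v\big).$$
Define
$$Z_i^\pm=\sup_{n\ge0}\Big\{\pm\varepsilon_j\big(S_i(n)-nm^*+\Gamma_i(n)\big)-n\varepsilon_j^2v\Big\}.$$
The maximal inequality for nonnegative supermartingales gives $\mathbb P[Z_i^\pm>z\mid\text{runs}]\le e^{-z}$.

*A good stream.* We may assume $C_0\ge1$. Call stream $i$ *good* if $R^{(i)}(n_j)\le C_0b_j$ and $Z_i^-\le C_0b_j\varepsilon_j$. We have $b_j\varepsilon_j=r(n_j)^2/n_j\ge1$. So the streams of one epoch are good independently, each with probability at least $p/2$.

Let $j_0$ be the first level with $g_{j_0}\ge2C_0+v$. Let $J=J_k$ be the least level in $[j_0,k]$ that contains a good stream, or $k$ if there is none. For $j\ge j_0$,
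$$\mathbb P[J_k>j]\le(1-p/2)^{w_k(M_j-M_{j_0})},$$
which gives (6).

A good stream of level $J\ge j_0$ has $\Gamma_i(n)\le(n/n_J+1)C_0b_J$. Therefore
$$S_i(n)\ge nm^*-n\varepsilon_J(C_0+v)-2C_0b_J,$$
and its index never falls below $m^*-2g_J\varepsilon_J$.

*All streams.* Suppose such a stream exists. Take any stream $i$, of level $j$, that had made $n\ge1$ steps when it was last selected in the epoch. Its index was then at least $m^*-2g_J\varepsilon_J$. Together with the definition of $Z_i^+$, this gives
$$\Gamma_i(n)\le g_jb_j+Z_i^+/\varepsilon_j+n\big(2g_J\varepsilon_J+(v-g_j)\varepsilon_j\big).$$
If $j>J$, then $v-g_j\le0$. If $j\le J$, then $v\varepsilon_j\le g_J\varepsilon_J$. So the last term is at most $3ng_J\varepsilon_J$.

The final step of each stream adds at most $2\sqrt v$ to its total gap, and each step uses at most two rounds. Summing over streams and using (4), the regret of the epoch is at most
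$$Cw_ku_Jr(2^k)+2\sum_iZ_i^+/\varepsilon_{j(i)},$$
where $j(i)$ is the level of stream $i$. If no level in $[j_0,k]$ has a good stream, the same bound is trivial, because $u_kr(2^k)\ge2^k$. Let $W_K$ be the sum of $Z_i^+/\varepsilon_{j(i)}$ over all streams and all epochs $k\le K$. This proves (5).

*The noise term.* Every $\varepsilon_j$ in $W_K$ is at least $\varepsilon_*=r(2^K)/2^K$. Since $1/\varepsilon_j\le b_j$, the coefficients of $W_K$ have sum $\Sigma\le Cw_Kr(2^K)$, by (4). Given the runs, the $Z_i^+$ are independent and satisfy $\mathbb E[e^{yZ_i^+}]\le(1-y)^{-1}\le e^{2y}$ for $0\le y\le1/2$. Hence $\mathbb E[e^{\varepsilon_*W_K/2}]\le e^{\varepsilon_*\Sigma}$, and Markov's inequality gives (7).

*The almost-sure claim.* Enlarge $C_0$ so that $\mathbb P[\sup_nR^{(i)}(n)/r(n)\le C_0]>0$ and $\sum_l\exp(-C_0r(2^l)^2/2^l)<\infty$. Almost surely, some copy of level at least $j_0$ has $\sup_nR^{(i)}(n)/r(n)\le C_0$. By Borel–Cantelli, every copy meets the condition on $Z_i^-$ in all late epochs. So that copy is eventually always good. ∎

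### B.3 A pathwise bound for `Vote`

**Lemma B.2.** *Under the hypotheses of Theorem 5.3, suppose $\sum_jM_j2^{-j}<\infty$. For every $\lambda\ge1$ there are constants $C,j_1$ and random $J_k\in\{0,\dots,k\}$ such that $\mathbb P[J_k>j]\le2^{-\lambda w_kM_j}$ for $j\ge j_1$, and*
$$D_K\le C\Big(B_K+\sum_{k\le K}w_kg_{J_k}2^{J_k}r(2^{k-J_k})\Big).\tag{8}$$
*Here $B_K=w_K\sum_{j\le K}M_jg_jr(2^{K-j})$. If $w_k\equiv1$ and $M_j=j+1$, we may instead take $B_K=g_K\sum_{k\le K}r(2^k)$. If $w_k\equiv1$ and $\pi$ has regret $r$ almost surely, we may arrange that $\sup_kJ_k<\infty$ a.s.*

*Proof.* By (1) and tightness, there is $C_0\ge\max\{1,d(a_0,a^*)^\kappa\}$ such that, for every $n$,
$$\mathbb P\Big[\sum_{s\le n}d(a_{i,s},a^*)^\kappa>C_0r(n)\Big]\le2^{-2\lambda-2}.$$
Fix an epoch $k$. Put $\eta_j=(C_0\varepsilon_j)^{1/\kappa}$ and $\tau_j=(g_j\varepsilon_j)^{1/\kappa}$. At level $j$, call a copy *good* if its pre-generated run satisfies $f_i(a^*)\le\eta_j$. Call the level good if more than half of its $N=w_kM_j$ copies are good. A level is bad with probability at most $2^N(2^{-2\lambda-2})^{N/2}=2^{-\lambda N}$.

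Choose $j_1$ with $g_{j_1}\ge7^\kappa C_0$. Let $J=J_k$ be the largest $j\le k$ that is bad or at most $j_1$. The counts increase strictly, so a union bound gives the stated tail.

*Accuracy of the reference points.* Minkowski's inequality gives
$$|f_i(z)-f_i(z')|\le d(z,z')\le f_i(z)+f_i(z').$$
Any two majorities intersect, so $d(z,z')\le F(z)+F(z')$. If a majority is complete, then $F(z_j)\le F(z_{j+1})\le\tau_j$. Otherwise $z_j=z_{j+1}$. In both cases
$$d(z_j,z_{j+1})\le2\tau_j.\tag{9}$$

We claim that $d(z_{j+1},a^*)\le6\eta_j$ for $J\le j\le k$. This holds for $j=k$ by the choice of $C_0$. Suppose it holds at some $j>J$. Every good copy then has $f_i(z_{j+1})\le7\eta_j\le\tau_j$, so it is not stopped and becomes complete. Thus $F(a^*)\le\eta_j$. A good copy has an action $z$ within $\eta_j$ of $a^*$, so $F(z_j)\le F(z)\le2\eta_j$. It follows that
$$d(z_j,a^*)\le3\eta_j\le6\eta_{j-1},$$
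because $\varepsilon_j\le2\varepsilon_{j-1}$. This proves the claim.

Below level $J$, sum (9) using $\tau_{j-1}\le2^{-(1-\gamma)/\kappa}\tau_j$. Since $\eta_j\le C\tau_j$, we obtain
$$d(z_{j+1},a^*)\le C\tau_{\max\{j,J\}}\quad(-1\le j\le k).\tag{10}$$

*Regret.* By (1) and (10), playing $z_0$ costs at most $Cw_k2^kg_J\varepsilon_J$ in epoch $k$. This is the $k$-th term of the sum in (8).

For each copy, consider the last epoch $k\le K$ and level $j$ at which it was advanced. It then had at most $n_j$ moves and satisfied the constraint in Algorithm 2. By (1) and (10), the regret of all its moves is at most
$$C\big(g_jb_j+n_jd(z_{j+1},a^*)^\kappa\big)\le C\big(g_jb_j+n_jg_{J_k}\varepsilon_{J_k}\big).$$
For fixed $k$, the second terms sum to at most $Cw_k2^kg_{J_k}\varepsilon_{J_k}\sum_jM_j2^{-j}$, which is again covered by (8).

The first term is at most $Cg_jr(2^{K-j})$, and at most $w_KM_j$ copies are charged to level $j$. This gives the first form of $B_K$. If $w_k\equiv1$ and $M_j=j+1$, copy $i$ is used only at levels $j\ge i-1$. Its first term is then at most $Cg_Kr(2^{K-i+1})$, which gives the second form.

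*The almost-sure claim.* Enlarge $C_0$ so that, with probability at least $3/4$, a copy is good at every length. By the strong law, such copies form a majority of the first $M_j$ for all large $j$. Hence $J_k$ is a.s. bounded. ∎

By (4), Lemma B.2 shows that under the hypotheses of Theorem 5.3(1), `Vote` satisfies (5)–(7) with $W_K=0$.

### B.4 Proofs of the upper bounds

Epoch $k$ lasts at least $2^k$ rounds. Hence $R(T)\le D_K$ for $K=\lfloor\log_2T\rfloor$.

*Proof of Theorems 5.1 and 5.3(1).* We have $u_j\le4^j$ and $M_j/j\to\infty$, so (6) gives $\sup_k\mathbb E[u_{J_k}]<\infty$. By (7) and $r(t)\ge\sqrt t$, `Score` has $\mathbb E[W_K]\le Cr(2^K)$. Since $\sum_{k\le K}r(2^k)\le Cr(2^K)$, the expected bound follows from (5).

Under the almost-sure hypotheses, $J_k$ is a.s. bounded. For `Score`, apply (7) with $x$ a large multiple of $r(2^K)$. The resulting probabilities are summable, so $W_K=O(r(2^K))$ a.s. Now (5) gives the almost-sure bound. ∎

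*Proof of Theorem 5.3(2).* Take $M_j=j+1$. Let $g_j$ diverge slowly enough that $g_{\lfloor\log_2T\rfloor}\,\bar r(T)=O(\rho(T))$. Then (8) gives
$$R(T)\le C\rho(T)+C\sum_{k\le K}4^{J_k}r(2^k).$$
Choosing $\lambda>2q$ in Lemma B.2 bounds the $L^q$ norms of $4^{J_k}$ uniformly in $k$. Minkowski's inequality gives the moment bound. The almost-sure bound follows from $\sup_kJ_k<\infty$. ∎

*Proof of Theorem 5.6(1).* For a large fixed $j$, the probabilities in (6) are summable in $k$. For `Score`, so are those in (7) with $x=4w_Kr(2^K)$. Hence $D_K=O(w_Kr(2^K))$ a.s. If round $T$ lies in epoch $K\ge1$, then $w_K2^K\le4w_{K-1}2^{K-1}\le4T$. Therefore
$$w_Kr(2^K)\le w_K^{1-\alpha}r(4T)=O\big((\log\log T)^{1-\alpha}r(T)\big).\qquad∎$$

*Proof of Theorem 6.1.* *The schedule.* By (2) and the monotonicity of $h$, for each integer $n$ the series
$$\sum_jn^2\big(j+2+h(n^22^{(1-\alpha)j})\big)2^{-\alpha j}$$
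converges. Choose $0=l_1<l_2<\cdots$ so that, for $n\ge2$, its tail from $l_n$ is at most $2^{-n}$. Set $g_j=n$ for $l_n\le j<l_{n+1}$, and
$$M_j=\big\lceil g_j\big(j+1+h(g_j^22^{(1-\alpha)j})\big)\big\rceil.$$
This schedule is $\alpha$-summable.

*Failed levels.* Fix $j\ge j_1$. By (6), outside an event of probability $Ce^{-cM_j}$ we have $J_{K-l}\le j+\lfloor\alpha l/4\rfloor$ for all $0\le l\le K$. Since $u_{j+1}\le4u_j$, we then have
$$\sum_{k\le K}u_{J_k}r(2^k)\le u_jr(2^K)\sum_{l\ge0}2^{-\alpha l/2}.$$

*Noise.* This step concerns `Score` only. For $j\le K$,
$$r(2^K)^2/2^K\ge\max\{1,2^{(2\alpha-1)K}\}\ge2^{(2\alpha-1)j}.$$
So (7) with $x=u_jr(2^K)$ has right-hand side at most $\exp(-2^{\alpha j}/2)\le e^{-cM_j}$. For $j>K$ we have $R(T)\le2\sqrt v\,T\le2\sqrt v\,u_jr(T)$ surely.

Thus there is a constant $C_1$ with
$$\mathbb P[R(T)>C_1u_jr(T)]\le Ce^{-cM_j}\quad(j\ge j_1).$$
For large $u$, choose $j$ with $C_1u_j\le u<C_1u_{j+1}$. Once $g_j\ge\max\{4C_1,1/c\}$, we have $u\le g_j^22^{(1-\alpha)j}$, and so $cM_j\ge h(u)$. Bounded values of $u$ are absorbed into $C$. ∎

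### B.5 Proofs of Propositions 5.4 and 6.2

**The class $\mathcal H_r$.** Put $t_\ell=r^{-1}(2^\ell)$ and $\delta_\ell=2^\ell/t_\ell\le1$. The definition of a rate gives $\delta_{\ell+1}\le2^{1-1/\gamma}\delta_\ell$. In particular $s=\sum_{\ell\ge1}\delta_\ell$ is finite.

An instance is a sequence $\theta=(\theta_\ell)_{\ell\ge1}$ in $[0,1]$. Scale $\ell$ has a *prize* if $\theta_\ell\ne0$. Let $\iota_\ell$ be one plus the number of prizes at scales before $\ell$, and put
$$p_\ell=\iota_\ell2^{-\ell}\le\ell2^{-\ell}\le1/2.$$
There are two kinds of action.

- A *guess* is a sequence $x$ in $[0,1]$. Its reward is Gaussian with unit variance and mean $\sum_\ell\delta_\ell\sigma_\ell$. Here $\sigma_\ell=0$ if $x_\ell=0$, $\sigma_\ell=1$ if $x_\ell=\theta_\ell\ne0$, and $\sigma_\ell=-1$ otherwise.
- *Probe* $\ell$ pays $-1+\theta_\ell$ or $-1-\theta_\ell$, with probability $p_\ell/2$ each, and pays $-1$ otherwise. It therefore reveals an existing prize with probability $p_\ell$.

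For guesses, put $d(x,x')=\sum_\ell\delta_\ell\mathbf 1\{x_\ell\ne x'_\ell\}$. Place each probe at distance $1+s$ from every other action. The guess $\theta$ is optimal, and $d(x,\theta)\le\Delta(x)\le2d(x,\theta)$. Probes have gaps in $[1,1+s]$. So the class is well-posed and square-integrable.

*Proof of Proposition 5.4(1).* In phase $l=1,2,\dots$, probe each scale $\ell\le l$ exactly $2^\ell$ times. Then, for $\lceil t_{l+1}\rceil$ rounds, play the guess made of the revealed coordinates and zeros.

If all prizes at scales up to $l$ are known after probing, the phase costs at most $C2^l+Ct_{l+1}\delta_{l+1}\le C2^l$. The $n$-th prize is missed in its first phase with probability at most $e^{-n}$. So a.s. only finitely many prizes are missed in their first phase, and each of these is found later. Any round $T$ of a phase $l\ge2$ has $T\ge t_l$, that is, $r(T)\ge2^l$. Hence $R(T)=O(r(T))$ a.s. ∎

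**Lemma B.3.** *Suppose a policy has regret $\rho$ in expectation on $\mathcal H_r$. There are constants $C,C',\ell_0$ and instances $\theta^\ell$, $\ell>\ell_0$, such that for all $T$ we have $\mathbb E_{\theta^\ell}[R(T)]\le C\rho(T)$ and*
$$\sum_{\ell>\ell_0}2^\ell\log\frac1{\mathbb P_{\theta^\ell}[R(T)\ge\delta_\ell T]}\le C'\rho(T).\tag{11}$$
*If the policy satisfies (3) on every instance, we may also require (3) to hold on every $\theta^\ell$ with the same constant $C$.*

*Proof.* *Uniform constants.* Let the distance between two instances be $2^{-\ell}$, where $\ell$ is the first scale at which they differ. This metric is complete.

Suppose two instances agree up to scale $\ell$. As $\ell\to\infty$, their reward laws become close in total variation and their gaps become close, uniformly over actions. So for fixed $T$, the map $\theta\mapsto\mathbb E_\theta[R(T)]$ is continuous and $\theta\mapsto\mathbb P_\theta[R(T)>x]$ is lower semicontinuous.

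Consequently, the instances on which the assumed bounds hold with a given integer constant form a closed set. These sets cover the class. By Baire's theorem, one of them, with constant $C$, contains all instances with some fixed prefix of length $\ell_0$.

*Change of measure.* Let $\theta^0$ be this prefix followed by zeros, and let $\iota$ be one plus its number of prizes. For $\ell>\ell_0$, choose $y_\ell\in(0,1]$ such that, under $\theta^0$, a.s. no guess ever has $x_\ell=y_\ell$. All but countably many values qualify. Obtain $\theta^\ell$ from $\theta^0$ by setting coordinate $\ell$ to $y_\ell$.

The reward laws of $\theta^0$ and $\theta^\ell$ differ only at probe $\ell$ and at guesses with $x_\ell=y_\ell$. We can therefore couple the two runs so that they agree until the new prize is revealed. Until then, every round has gap at least $\delta_\ell$ under $\theta^\ell$.

Let $N_\ell$ count the uses of probe $\ell$ up to time $T$. By Jensen's inequality and $\iota2^{-\ell}\le1/2$,
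$$\mathbb P_{\theta^\ell}[R(T)\ge\delta_\ell T]\ge\mathbb E_{\theta^0}\big[(1-\iota2^{-\ell})^{N_\ell}\big]\ge\exp\big(-2\iota2^{-\ell}\,\mathbb E_{\theta^0}[N_\ell]\big).$$
Probes have gap at least one, so $\sum_\ell\mathbb E_{\theta^0}[N_\ell]\le C\rho(T)$. This proves (11) with $C'=2\iota C$. ∎

*Proof of Proposition 5.4(2).* Suppose a policy has regret $\rho$ in expectation. Keep one term of (11) and apply Markov's inequality. With $y=\rho(T)/2^\ell$, this gives
$$\log(T/t_\ell)\le C'y+\log(Cy)\le(C+C')y.$$
Hence
$$\rho(T)\ge c\,2^\ell\log(T/t_\ell)\quad\text{for all }T\text{ and }\ell>\ell_0.\tag{12}$$

Let $L_\ell=\log(t_{\ell+1}/t_\ell)\ge\log2$. The sequence $2^{\ell/2}L_\ell$ is unbounded, so for infinitely many $\ell$ it is at least all its earlier values. For such $\ell$ and $T=\lceil t_{\ell+1}\rceil$,
$$\bar r(T)\le2+\sum_{i=0}^{\ell}2^{i+1}L_i\le C2^\ell L_\ell.$$
By (12), $\rho(T)\ge c\,\bar r(T)$ infinitely often. So $\rho$ is not $o(\bar r)$. ∎

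*Proof of Proposition 6.2.* Here $\delta_\ell=2^{-\ell/\beta}$. Take $T=\lceil2^{K/\alpha}\rceil$. For $\ell_0<\ell<K$ we have $\delta_\ell T>2^{(K-\ell-1)/\beta}T^\alpha$. So (3) and (11), with $\rho=r$, give
$$\sum_{\ell_0<\ell<K}2^\ell\Big(h\big(2^{(K-\ell-1)/\beta}\big)-\log C\Big)\le C'2^{K+1}.$$
Divide by $2^K$ and let $K\to\infty$. We obtain $\sum_{j\ge0}2^{-j}h(2^{j/\beta})<\infty$. Since $h$ is non-decreasing, this implies (2). ∎

### B.6 Proof of Theorem 5.6(2)

Take $r(t)=t^\alpha$, and modify $\mathcal H_r$ by setting $p_\ell=2^{-\ell}$.

*Expected regret.* Use the phased policy of Appendix B.5, with each batch of probes $\lceil1/\beta\rceil$ times as long. A prize at scale $\ell\le l$ is still unknown after the probes of phase $l$ with probability at most $e^{-(l+1-\ell)/\beta}$. In that case its cost during the guesses of the phase is at most
$$2t_{l+1}\delta_\ell=2^{l+2}\,2^{(l+1-\ell)/\beta}.$$
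Since $2<e$, the expected cost of phase $l$ is $O(2^l)$. Thus $\mathbb E[R(T)]=O(T^\alpha)$.

*Almost-sure regret.* Fix any policy, and draw the $\theta_\ell$ independently and uniformly. Until $\theta_\ell$ is revealed or guessed, the run coincides with a run on the instance in which $\theta_\ell$ is replaced by zero. That run is independent of $\theta_\ell$. So a.s. no coordinate is guessed before it is revealed.

Generate the probe outcomes in advance, and let $G_\ell$ be the number of uses of probe $\ell$ needed to reveal $\theta_\ell$. These variables are independent and geometric, with
$$\mathbb P[G_\ell>2^{\ell-1}\log\ell]\ge1/\ell.$$
By the second Borel–Cantelli lemma, this event a.s. occurs for infinitely many $\ell$.

For such an $\ell$, consider $T_\ell=\lceil t_\ell\log\ell\rceil$. If the prize has been revealed by then, the probes have cost more than $2^{\ell-1}\log\ell$. If it has not, then $R(T_\ell)\ge\delta_\ell T_\ell\ge2^\ell\log\ell$. Since $t_\ell=2^{\ell/\alpha}$, in both cases
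$$R(T_\ell)\ge c\,T_\ell^\alpha(\log\log T_\ell)^{1-\alpha}$$
for large $\ell$. Fubini's theorem yields a fixed instance on which this happens infinitely often almost surely. ∎
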